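# Necessary and Sufficient Conditions for Rigidity of Abnormal Extrema in Smooth Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An admissible point is rigid if it is isolated in the admissible set. Sarychev and Tchemisova proved that a strictly complementary abnormal multiplier with positive definite Hessian forces rigidity. For an abnormal point of finitely many $C^2$ equality and inequality constraints on a Banach space, we give a condition which is both necessary and sufficient, however slowly the constraint violation grows. It involves only the abnormal multipliers whose Morse index is smaller than the corank. In a Hilbert space, if such multipliers exist and have Fredholm Hessians, rigidity is equivalent to the positivity of one dual function of finitely many variables. If the constraints are moreover analytic, a Hölder error bound holds, and the point is either rigid of finite order or the origin of an analytic admissible arc.

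**Key words:** nonlinear programming, abnormal extremum, rigidity, Morse index, duality, Łojasiewicz inequality

## 1 Introduction

A Lagrange multiplier is abnormal when it gives zero weight to the objective function. Conditions imposed on such a multiplier therefore describe the admissible set itself, and they may show that the point under study is *rigid*, that is, isolated in this set. The phenomenon is familiar from the Lagrange problem of the Calculus of Variations, where a trajectory may have no admissible variations.

Agrachev and Sarychev [1, 2] derived rigidity from second-order conditions in the case of equality constraints. Sarychev and Tchemisova [16] did so for mixed constraints in $\mathbb R^n$. They assume that one abnormal multiplier is strictly complementary and that its Hessian is positive definite on the common kernel of the derivatives of the active constraints. They conclude that the constraint violation grows quadratically.

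The quadratic case is well understood. Levitin, Milyutin and Osmolovskii [13] and Ben-Tal [8] work with the maximum over all multipliers and need no strict complementarity. At a rigid abnormal point, some multiplier has Morse index smaller than the corank [1, 2, 5]. Arutyunov [4, 5] obtained second-order necessary conditions using only multipliers of bounded index, an idea which goes back to Milyutin. Arutyunov and Zhukovskiy [6] reduced the set of multipliers in the second-order sufficient conditions. These second-order results do not decide rigidity when the violation grows more slowly than quadratically.

Less is known in that degenerate case. The naive higher-order test is false [10], although for bar frameworks it is valid when the kernel of the linearized constraints is one-dimensional [3]. Gortler, Holmes-Cerfon and Theran [11] characterize the order of rigidity of a framework by arcs of all multiplicities in the whole configuration space. In infinite dimensions, the Łojasiewicz–Simon method treats one analytic functional with Fredholm Hessian [17], also under regular constraints [15].

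We show that the multipliers of index smaller than the corank decide rigidity at every order, in any Banach space. Under a Legendre-type assumption on these multipliers alone, this gives an exact finite-dimensional test. Their Hessians may be degenerate and indefinite. For $C^2$ data, the theorem of [16] is a case in which the test succeeds at first order.

## 2 Rigidity Conditions of Arbitrary Order for NLP Problem with Mixed Constraints: Necessity and Sufficiency

Let $X$ be a real Banach space. We study the problem

$$f(x)\to\min,\qquad H(x)=0,\qquad G(x)\le 0, \tag{1}$$

where $H:X\to\mathbb R^s$ and $G:X\to\mathbb R^t$ are of class $C^2$ near an admissible point $\hat x$. We take $\hat x=0$ and discard the inactive inequalities. The objective plays no role until Section 3.

Put $F=(H,G)$, $m=s+t$, $K=\{0\}\times\mathbb R^t_-$ and $K^\circ=\mathbb R^s\times\mathbb R^t_+$. The admissible set, the violation function and the abnormal Lagrange function are

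$$S=F^{-1}(K),\qquad \Phi(x)=\operatorname{dist}(F(x),K),\qquad \mathcal L_p(x)=pF(x).$$

Euclidean norms are denoted by $|\cdot|$. We shall often use the identity

$$\operatorname{dist}(y,K)=\max\{py:\ p\in K^\circ,\ |p|\le1\}. \tag{2}$$

Let $M=\ker F'(0)$, and let $k=\operatorname{codim}\operatorname{Im}F'(0)$ be the *corank*. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. Define

$$\Lambda=\{p\in K^\circ:\ |p|=1,\ pF'(0)=0\},\qquad 
\Lambda_*=\{p\in\Lambda:\ \operatorname{ind}\mathcal L_p''(0)|_M<k\}.$$

Both sets are compact. The point $0$ is *abnormal* if $\Lambda\ne\emptyset$, and then $k\ge1$.

The finite-dimensional test uses one more assumption.

**(A)** $X$ carries a continuous scalar product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_0$. The components of $F$ have gradients $\nabla F_i:X\to X$ with respect to it, of class $C^1$ near $0$.

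In a Hilbert space we take the given scalar product, and (A) is automatic. The general form covers $X=L^\infty$ with the $L^2$ product. The words "small" and "near" always refer to the norm $\|\cdot\|$ of $X$. We write $Q_p=(\nabla\mathcal L_p)'(0)$ for the Hessian operator.

Let $N\subset X$ be a finite-dimensional subspace containing all $\nabla F_i(0)$. Put $W=N^\perp\subset M$, and let $\Pi$ be the projection onto $W$ along $N$. Let $P\subset K^\circ$ be a nonempty convex polytope. We call $(N,P)$ a *reducing pair* if, for some $\alpha>0$ and all $p\in P$,

$$\mathcal L_p''(0)(w,w)\ge4\alpha\|w\|_0^2\quad\forall w\in W, \tag{3}$$

and $\Pi Q_p|_W$ is an isomorphism of $W$. In a Hilbert space the last property follows from (3). The pair is *complete* if $\Lambda_*\neq\emptyset$ and $P$ is a neighborhood of $\Lambda_*$ in $K^\circ$.

The *dual function* of a reducing pair is defined for small $z\in N$ by

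$$D(z)=\max_{p\in P}\ell(z,p),\qquad \ell(z,p)=\min_{x\in U\cap(z+W)}\mathcal L_p(x), \tag{4}$$

where $U$ is a small ball about $0$. By Lemma 1 below, the inner problem is strongly convex and the germ of $D$ does not depend on $U$. The outer problem is concave.

**Theorem 1 (Necessary and sufficient conditions of rigidity)** *Let $F$ be of class $C^2$ and let $0$ be an abnormal point.*

*i) Fix any $\varepsilon>0$. The point $0$ is rigid if and only if $\Lambda_*\ne\emptyset$ and*

$$\max_{p\in\Lambda_*}\mathcal L_p(x)+\varepsilon\Phi(x)>0\quad\text{for all small }x\ne0. \tag{5}$$

*In this case the left-hand side lies between $\frac\varepsilon2\Phi(x)$ and $(1+\varepsilon)\Phi(x)$ near $0$.*

*ii) Assume (A) and let $(N,P)$ be a reducing pair. If $D(z)>0$ for all small $z\ne0$, then $0$ is rigid. If $D(z)\ge c\|z\|_0^\gamma$ near $0$, with $c>0$ and $\gamma\ge2$, then for some $\sigma>0$*

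$$\Phi(x)\ge\sigma\|x\|_0^\gamma\quad\text{near }0. \tag{6}$$

*If the pair is complete, the converses of both implications hold.*

*iii) Let $X$ be a Hilbert space and $\Lambda_*\ne\emptyset$. If $Q_p$ is Fredholm for each $p\in\Lambda_*$, as it always is in $\mathbb R^n$, then a complete reducing pair exists.*

*iv) Assume (A), with $F$ and its gradients analytic. Suppose that $\Lambda_*=\emptyset$ or that a complete reducing pair exists. Then for some $C,\kappa>0$*

$$\inf_{x'\in S}\|x-x'\|_0\le C\,\Phi(x)^\kappa\quad\text{near }0. \tag{7}$$

*Moreover, exactly one of the following holds:*

- *the point $0$ is rigid, (6) holds for some $\gamma\ge2$, and the least such $\gamma$ exists and is rational;*
- *there is an analytic arc $x(\tau)$ with $x(0)=0$ and $x(\tau)\in S\setminus\{0\}$ for small $\tau>0$.*

**Remark.** The sufficiency statements are elementary, and (5) is modelled on the inequality in Proposition 1 of [16]. The main new assertion is necessity. The second-order necessary conditions say that, along critical directions, $\max_{\Lambda_*}\mathcal L_p(x)$ is nonnegative up to an error $o(\|x\|^2)$. Such an error hides all higher-order terms. Assertion i) reduces it to $o(\Phi(x))$, and this is what makes the test ii) exact. Assertion iv) is classical in $\mathbb R^n$. In infinite dimensions it fails without the Fredholm assumption (Example 2), but it requires nothing of the multipliers of index at least $k$.

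**Proof.** The letters $c,C$ denote positive constants which may change from line to line. The main step is to show that a point satisfying

$$\mathcal L_p(x)\le-\varepsilon\Phi(x)\quad\forall p\in\Lambda_* \tag{8}$$

can be moved into $S$ without falling into the origin. We use penalization, in the spirit of Arutyunov [4, 5]. Square-root estimates at an abnormal point are studied in [7].

**Proposition 1** *For each $\varepsilon>0$ there is a finite-dimensional subspace $E\subset X$ with the following property. Let $x_n\to0$ be nonzero points satisfying (8), with $\Phi(x_n)=O(\|x_n\|^2)$. Let $\eta_n>0$, $\eta_n\to0$. Then, along a subsequence, there are points*

$$x_n'=e_n+\tau_nx_n\in S\setminus\{0\},\qquad e_n\in E,\quad e_n\to0,\quad|\tau_n|\le1,$$

*such that $\eta_n\|x_n'-x_n\|^2=O(\Phi(x_n))$.*

**Proof of Proposition 1.**

*a) Choice of $E$.* Take $\beta\in(0,1)$ with $2\beta<(1-\beta)\varepsilon$. For $q\in\Lambda_*$, the set

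$$\{(1-\beta)q+r:\ r\in K^\circ,\ |r|\le2\beta\}$$

is a neighborhood of $q$ in $K^\circ$. Choose finitely many points $q^i\in\Lambda_*$ such that the interiors in $K^\circ$ of their neighborhoods cover $\Lambda_*$. Let $\mathcal O$ be the union of these interiors; it is empty if $\Lambda_*$ is.

For each $p$ in the compact set $\Lambda\setminus\mathcal O$, the form $\mathcal L_p''(0)$ is negative definite on some $k$-dimensional subspace of $M$. The same subspace serves for nearby $p$. Hence there is a finite-dimensional $E$ such that

$$\operatorname{ind}\mathcal L_p''(0)|_{E\cap M}\ge k\quad\forall p\in\Lambda\setminus\mathcal O. \tag{9}$$

We enlarge $E$ so that $F'(0)E=\operatorname{Im}F'(0)$.

*b) Truncation of the slacks.* Put $\phi_n=\Phi(x_n)$. If $\phi_n=0$ for infinitely many $n$, we take $x_n'=x_n$. So let $\phi_n>0$.

Choose $b>0$ with $bq^i_j\ge1+\varepsilon$ for all positive inequality components $q^i_j$. Let $y_n$ be obtained from $F(x_n)$ by replacing each inequality component $g_j(x_n)$ with $\max\{g_j(x_n),-b\phi_n\}$. Then

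$$F(x_n)-y_n\in K,\qquad \operatorname{dist}(y_n,K)=\phi_n,\qquad|y_n|\le C\phi_n.$$

We claim that $q^iy_n\le-\varepsilon\phi_n$. If no component with $q^i_j>0$ was altered, this is (8). Otherwise $q^iy_n\le\phi_n-bq_j^i\phi_n\le-\varepsilon\phi_n$. By (2) and the choice of $\beta$ it follows that

$$py_n<0\quad\forall p\in\mathcal O. \tag{10}$$

*c) Passage to a fixed Euclidean space $Z$.* Fix a Euclidean norm on $E$. Along a subsequence one of two cases occurs.

- If $\operatorname{dist}(x_n,E)\ge c\|x_n\|$, put $Z=E\oplus\mathbb R$, $T_n(e,a)=e+ax_n/\|x_n\|$ and $\zeta_n=(0,\|x_n\|)$.
- If $x_n=\zeta_n+r_n$ with $\zeta_n\in E$ and $\|r_n\|=o(\|x_n\|)$, put $Z=E$ and $T_n\xi=\xi+(\xi\cdot\zeta_n)r_n/|\zeta_n|^2$.

In both cases $T_n\zeta_n=x_n$, $T_ne\to e$ for $e\in E$, and $c|\xi|\le\|T_n\xi\|\le C|\xi|$ for large $n$.

Let $\rho_n=|\zeta_n|$ and $F_n=F\circ T_n$. If $|\xi|=\rho_n$, then $T_n\xi$ is nonzero and equals $e+\tau x_n$ with $e\in E$, $\|e\|=O(\rho_n)$ and $|\tau|\le1$. It therefore suffices to solve, for infinitely many $n$, the system

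$$|\xi|=\rho_n,\qquad F_n(\xi)\in K,\qquad\eta_n|\xi-\zeta_n|^2\le2\phi_n. \tag{11}$$

Suppose that (11) is unsolvable for all large $n$. We may assume that $A_n=F_n'(0)\to A$ and $F_n''(0)\to B$. On $E$, the maps $A$ and $B$ coincide with $F'(0)$ and $F''(0)$. Thus $A$, and $A_n$ for large $n$, have image $\operatorname{Im}F'(0)$. The Taylor remainders below are uniform in $n$, because the $T_n$ are uniformly bounded.

*d) Penalization on the sphere.* Minimize

$$J(\xi,\chi)=\frac R2\operatorname{dist}^2\big(F_n(\xi)-\chi y_n,K\big)+\chi\phi_n+\frac{\eta_n}2|\xi-\zeta_n|^2$$

over $|\xi|=\rho_n$, $\chi\ge0$. A minimizer $(\xi_n,\chi_n)$ exists, and the minimum is at most $J(\zeta_n,1)=\phi_n$. Since (11) has no solution, compactness of the sphere gives $\min_\xi J(\xi,0)>\phi_n$ for large $R$. Fix such an $R=R_n$ with $R\ge2\phi_n/\rho_n^4$.

Put $v=F_n(\xi_n)-\chi_ny_n$ and $\delta_n=\operatorname{dist}(v,K)$. Then $0<\chi_n\le1$ and $\delta_n\le\rho_n^2$. Write the difference between $v$ and its projection onto $K$ as $\delta_np_n$, with $p_n\in K^\circ$, $|p_n|=1$. Stationarity in $\chi$ gives

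$$R\delta_n\,p_ny_n=\phi_n. \tag{12}$$

Hence $\delta_n>0$ and $p_ny_n>0$. Also $p_ny_n\le\phi_n$ by (2), so $R\delta_n\ge1$.

Let $I$ consist of all equality indices and of the inequality indices with $v_j\ge0$. We may assume that $I$ does not depend on $n$. A subscript $I$ denotes the corresponding components. The vector $p_n$ is supported in $I$, and $v_I=\delta_np_{n,I}$.

Near $(\xi_n,\chi_n)$ the distance in $J$ is at most $|F_{n,I}(\xi)-\chi y_{n,I}|$, with equality at that point. So $(\xi_n,\chi_n)$ is also a local minimizer of the $C^2$ function obtained by this replacement. The first- and second-order necessary conditions on the sphere, divided by $R\delta_n$, give a number $\theta_n$ such that

$$p_nF_n'(\xi_n)u=\theta_n\,\xi_n\cdot u+\frac{\eta_n}{R\delta_n}\,\zeta_n\cdot u\quad\forall u\in Z, \tag{13}$$

$$p_nF_n''(\xi_n)(u,u)\ge\theta_n|u|^2\quad\forall u\in V_n, \tag{14}$$

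where

$$V_n=\{u\perp\xi_n:\ F_{n,I}'(\xi_n)u=a\,y_{n,I}\text{ for some }a\in\mathbb R\}.$$

For (14) we vary $(\xi,\chi)$ in the direction $(u,a)$. Since $y_{n,I}\ne0$, we have $\dim V_n\ge\dim Z-|I|$. For $u\in V_n$, relations (12) and (13) give $a\phi_n=\eta_n\,\zeta_n\cdot u$. As $|y_n|\le C\phi_n$, we obtain

$$|F_{n,I}'(\xi_n)u|\le C\eta_n\rho_n|u|\quad\forall u\in V_n. \tag{15}$$

*e) Passage to the limit.* We may assume that $p_n\to p_0$, $\xi_n/\rho_n\to h$, and $V_n\to V$ in a Grassmannian. By (15), $V\subset h^\perp\cap\ker A_I$. Further,

$$F_{n,I}(\xi_n)=\chi_ny_{n,I}+\delta_np_{n,I}=O(\rho_n^2).$$

Hence $A_{n,I}\xi_n=O(\rho_n^2)$ and $h\in\ker A_I$. Taking $u=\xi_n$ in (13) and using Taylor's formula, we get

$$\theta_n\rho_n^2=2p_nF_n(\xi_n)-p_nA_n\xi_n+o(\rho_n^2). \tag{16}$$

The right-hand side is $O(\rho_n^2)$, so we may assume that $\theta_n\to\theta$. Now (13) gives $p_0A=0$. Therefore $p_0\in\Lambda$ and $p_0A_n=0$. Since $p_n-p_0$ is supported in $I$,

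$$p_nA_n\xi_n=(p_n-p_0)A_n\xi_n=o(\rho_n^2).$$

Also $p_nF_n(\xi_n)=\chi_np_ny_n+\delta_n>0$. Thus (16) shows that $\theta\ge0$.

The maps $A_{n,I}$ and $A_I$ have the same rank. So every $u\in\ker A_I$ is a limit of vectors $u_n\in\ker A_{n,I}$. Substituting $u_n$ in (13) and dividing by $\rho_n$, we find

$$p_0B(h,u)=\theta\,h\cdot u\quad\forall u\in\ker A_I.$$

Together with the limit of (14), this shows that $p_0B$ is nonnegative on $V\oplus\mathbb Rh$. This subspace has dimension at least $\dim Z-|I|+1$, while $\dim\ker A_I\le\dim Z-|I|+k$. Hence $p_0B$ has index at most $k-1$ on $\ker A_I$, which contains $E\cap M$.

By (9), $p_0\in\mathcal O$. Then $p_n\in\mathcal O$ for large $n$, and $p_ny_n>0$ contradicts (10). □

We can now prove assertion i). Condition (5) implies rigidity, because $\mathcal L_p\le0$ and $\Phi=0$ on $S$.

If $\Lambda_*=\emptyset$, some multiplier has positive index, so $M$ contains a vector $h\neq0$. Proposition 1 applied to $x_n=h/n$ shows that $0$ is not rigid.

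If $\Lambda_*\ne\emptyset$ and (5) fails, there are nonzero $x_n\to0$ satisfying (8). For any $p\in\Lambda_*$ we have $\varepsilon\Phi(x_n)\le-\mathcal L_p(x_n)=O(\|x_n\|^2)$. Proposition 1 again shows that $0$ is not rigid.

The lower bound in i) follows from (5) with $\varepsilon/2$ in place of $\varepsilon$, and the upper bound follows from (2).

For assertion ii) we need a parametric form of classical local duality (compare [14]). Put $\Psi=\max_{p\in P}\mathcal L_p$. By (2), $\Psi\le C\Phi$.

**Lemma 1** *Let $(N,P)$ be a reducing pair and $U$ a small ball about $0$. For sufficiently small $z\in N$ the following hold.*

*a) The minimum in (4) is attained at a unique point $x(z,p)$, and $\|x(z,p)\|\le C\|z\|_0$. The map $x(z,p)$ extends to a $C^1$ map near $\{0\}\times P$, analytic if the gradients are.*

*b) The function $\Psi-\alpha\|\cdot\|_0^2$ is convex on $U\cap(z+W)$. If $\bar p$ attains the maximum in (4) and $\bar x(z)=x(z,\bar p)$, then*

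$$\Psi(\bar x(z))=D(z),\qquad\Psi(x)\ge D(z)+\alpha\|x-\bar x(z)\|_0^2\quad\forall x\in U\cap(z+W). \tag{17}$$

**Proof of Lemma 1.** We use an observation of Lax [12]: a symmetric operator $T$ which is bounded on $X$ satisfies $\|Tu\|_0\le\|T\|\,\|u\|_0$. Indeed, for $\|u\|_0=1$, repeated use of $\|Tu\|_0^2\le\|T^2u\|_0$ gives $\|Tu\|_0^{2^j}\le C\|T\|^{2^j}\|u\|$, and we let $j\to\infty$.

Apply this to $T=(\nabla\mathcal L_p)'(x)-Q_p$. By (3), if $U$ is small, then $\mathcal L_p''(x)(w,w)\ge2\alpha\|w\|_0^2$ for $x\in U$, $p\in P$, $w\in W$. This proves the convexity statement.

Consider the equation $\Pi\nabla\mathcal L_p(z+w)=0$ for $w\in W$. At $z=0$ it has the solution $w=0$ for every $p$, and its derivative in $w$ there is invertible for $p\in P$. The implicit function theorem and the compactness of $P$ give a solution $x(z,p)=z+w(z,p)$ with the stated bound and regularity. By strong convexity,

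$$\mathcal L_p(x)\ge\mathcal L_p(x(z,p))+\alpha\|x-x(z,p)\|_0^2\quad\forall x\in U\cap(z+W).$$

This proves a) and the inequality in (17).

Finally, stationarity in $w$ gives $\partial_p\ell(z,p)=F(x(z,p))$. Since $\bar p$ maximizes $\ell(z,\cdot)$ on the convex set $P$, we have $(p-\bar p)F(\bar x(z))\le0$ for all $p\in P$. This is the equality in (17). □

Let $x=z+w\in S$ be small. By (17), $D(z)+\alpha\|x-\bar x(z)\|_0^2\le0$. If $D$ is positive away from $0$, then $z=0$ and $x=\bar x(0)=0$. So the point is rigid.

If $D(z)\ge c\|z\|_0^\gamma$, then for every small $x=z+w$

$$C\Phi(x)\ge c\|z\|_0^\gamma+\alpha\|x-\bar x(z)\|_0^2,\qquad\|x\|_0\le\|x-\bar x(z)\|_0+C\|z\|_0.$$

Since $\gamma\ge2$, this gives (6).

Now let the pair be complete. For some $\varepsilon>0$, the polytope $P$ contains all $p+q$ with $p\in\Lambda_*$, $q\in K^\circ$, $|q|\le\varepsilon$. By (2),

$$\Psi\ge\max_{p\in\Lambda_*}\mathcal L_p+\varepsilon\Phi. \tag{18}$$

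If $0$ is rigid, then i), (17) and (18) give $D(z)\ge\frac\varepsilon2\Phi(\bar x(z))$. Since $\|\bar x(z)\|_0\ge\|z\|_0$, both converses follow. Assertion ii) is proved.

To prove iii), let $p\in\Lambda_*$. The self-adjoint operator $Q_p$ is Fredholm, and its negative spectral subspace is finite-dimensional because $M$ has finite codimension. So $Q_p$ is coercive on a closed subspace of finite codimension, and the same subspace serves for nearby $p$.

By compactness, intersecting finitely many of these subspaces with $M$, we obtain a closed subspace $W$ of finite codimension on which all $Q_p$, $p\in\Lambda_*$, are uniformly coercive. Coercivity on $W$ persists on a neighborhood of $\operatorname{conv}\Lambda_*$. Inside this neighborhood choose a polytope containing $\operatorname{conv}\Lambda_*$ in its interior, and let $P$ be its intersection with $K^\circ$. Then $(W^\perp,P)$ is a complete reducing pair.

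It remains to prove iv). We first extract a distance estimate from Proposition 1.

**Lemma 2** *For each $\varepsilon>0$ there is $C$ such that $\operatorname{dist}(x,S)^2\le C\Phi(x)$ for all small $x$ satisfying (8).*

**Proof of Lemma 2.** Otherwise there are $x_n\to0$ satisfying (8) with $\|x_n\|^2\ge\operatorname{dist}(x_n,S)^2>n\Phi(x_n)$. Proposition 1 with $\eta_n=n^{-1/2}$ gives $\operatorname{dist}(x_n,S)^2\le C\sqrt n\,\Phi(x_n)$ along a subsequence, a contradiction. □

We use three standard finite-dimensional facts (see [9]).

- *Łojasiewicz inequality.* If $u,v$ are continuous subanalytic functions on a compact set and $u^{-1}(0)\subset v^{-1}(0)$, then $|v|\le C|u|^\kappa$ for some $\kappa\in(0,1]$.
- *Puiseux expansion.* A bounded positive subanalytic function of $\rho>0$ is asymptotic to $c\rho^r$ as $\rho\to0$, with $r$ rational.
- *Curve selection.* Every point in the closure of a semianalytic set is the origin of an analytic arc which lies in the set for small positive values of the parameter.

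If $\Lambda_*=\emptyset$, then (8) is vacuous and Lemma 2 gives (7). The proof of i) shows that $0$ is not isolated in the semianalytic set $S\cap(E+\mathbb Rh)$, so curve selection gives the arc.

Let now $(N,P)$ be complete. The function $\ell$ is analytic near $\{0\}\times P$, so $D$ is continuous and subanalytic on a small closed ball in $N$. Also $D(0)=0$.

Take a small $x=z+w$ and put $\phi=\Phi(x)$. By (17), $D(z)\le C\phi$. Let $z'$ be a point of $\{D\le0\}$ nearest to $z$. The Łojasiewicz inequality for $\max\{D,0\}$ gives $\|z-z'\|\le C\phi^\kappa$. Hence $x_1=z'+w$ satisfies $\Psi(x_1)\le C\phi^\kappa$.

If $\Psi(x_1)\le0$, put $x_2=x_1$. Otherwise let $x_2$ be a zero of $\Psi$ on the segment from $\bar x=\bar x(z')$ to $x_1$; it exists because $\Psi(\bar x)=D(z')\le0$. On this segment $\Psi-\alpha\|\cdot-\bar x\|_0^2$ is convex and minimal at $\bar x$, hence nondecreasing. Therefore

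$$\Psi(x_1)\ge\alpha\big(\|x_1-\bar x\|_0^2-\|x_2-\bar x\|_0^2\big)\ge\alpha\|x_1-x_2\|_0^2.$$

In both cases $x_2$ is small, $\Psi(x_2)\le0$ and $\|x-x_2\|_0\le C\phi^{\kappa/2}$. The gradients are bounded near $0$, so $\Phi(x_2)\le C\phi^{\kappa/2}$. By (18), $x_2$ satisfies (8). Lemma 2 now yields (7) with exponent $\kappa/4$.

Suppose that $0$ is rigid. If $N=\{0\}$, then (6) holds with $\gamma=2$. Otherwise ii) shows that $\min_{\|z\|_0=\rho}D(z)$ is positive, so it is asymptotic to $c\rho^r$ with $r$ rational. By ii), the least $\gamma\geq2$ in (6) is $\max\{2,r\}$.

Suppose that $0$ is not rigid. By ii) there are nonzero $z_n\to0$ with $D(z_n)\le0$. By (17) and (18), the nonzero points $x_n=\bar x(z_n)=x(z_n,p_n)$ satisfy (8), and hence $\Phi(x_n)=O(\|x_n\|^2)$. Proposition 1 gives points $e_n+\tau_nx(z_n,p_n)\in S\setminus\{0\}$. We may assume that $(z_n,p_n,e_n,\tau_n)\to(0,p_0,0,\tau_0)$.

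The map $\omega(z,p,e,\tau)=e+\tau x(z,p)$ depends on finitely many variables, is analytic near this limit and vanishes there. Curve selection in the semianalytic set $\{F(\omega)\in K,\ \|\omega\|_0^2>0\}$, followed by $\omega$, gives the required arc. Theorem 1 is proved. □

## 3 Rigidity in Particular Problems: Consequences and Examples

**Strict minima.** Let $f$ be of class $C^2$ and let $0$ satisfy the Fritz John conditions for (1). Adjoin the inequality $f(x)-f(0)\le0$ to the constraints. The point $0$ is rigid for the enlarged system exactly when it is a strict local minimizer. The set $\Lambda$ of this system consists of the normalized Fritz John multipliers. Thus Theorem 1 also characterizes strict local minima, normal or abnormal.

**The theorem of Sarychev and Tchemisova.** Let $X=\mathbb R^n$. Suppose that $\hat p\in\Lambda$ has positive inequality components and that $\mathcal L''_{\hat p}(0)$ is positive definite on $M$. Take $N=M^\perp$, and let $P$ be a small polytope neighborhood of $\hat p$ in $K^\circ$. This is a reducing pair, and $\ell(z,p)=pF'(0)z+O(|z|^2)$. Hence

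$$D(z)\ge c\operatorname{dist}(F'(0)z,K)-C|z|^2.$$

If $F'(0)z\in K$, strict complementarity forces $z\in M$, so $z=0$. Thus $D(z)\ge c|z|$ near $0$, and ii) gives rigidity with quadratic growth. The normal case follows by adjoining $f$. This recovers the result of [16] for $C^2$ data; it is stated there for twice differentiable data.

**The number of variables in the test.** In the setting of iii), let $k\le2$ and let $\nu$ be the largest nullity of $\mathcal L_p''(0)|_M$ for $p\in\Lambda_*$. Then one can take

$$\dim N\le m-k+3(\nu+1),$$

whatever the dimension of $X$. Indeed, each of these forms is coercive on a subspace of codimension at most $\nu+1$ in $M$. If $0\notin\operatorname{conv}\Lambda_*$, then $\Lambda_*$ lies in the cone generated by two of its elements, and we intersect their two subspaces. Otherwise $0$ is a convex combination of at most three elements, and the intersection of their subspaces is $W=\{0\}$.

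**The Lagrange problem.** Consider the system $\dot q=v(q,u)$, $q(0)=q^0$, with controls $u\in X=L^\infty([0,T];\mathbb R^r)$ and mixed endpoint constraints $F(u)=\varphi(q_u(T))\in K$. For $p\in\mathbb R^m$, let $\psi$ solve $\dot\psi=-\psi v_q$, $\psi(T)=p\varphi'(q_u(T))$. Along an admissible control $\hat u$, put $R_p(t)=\psi(t)v_{uu}$.

**Corollary 1** *Let $v$ and $\varphi$ be real analytic and let $\hat u$ be abnormal, of any corank. Suppose that every $p\in\Lambda_*$ satisfies the strengthened Legendre condition $R_p(t)\ge c_p\,\mathrm{Id}$ a.e., with $c_p>0$. Then either $\hat u$ is the origin of a nonconstant analytic arc of admissible controls, or $\Phi(u)\ge\sigma\|u-\hat u\|_{L^2}^\gamma$ in an $L^\infty$-neighborhood of $\hat u$, for some $\sigma,\gamma>0$.*

**Proof.** The $L^2$ gradient $\nabla\mathcal L_p(u)=\psi v_u(q_u,u)$ is an analytic map into $L^\infty$. By iv), it suffices to construct a complete pair when $\Lambda_*\ne\emptyset$.

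We have $Q_p=R_p+C_p$, where $C_p$ factors through the linearized state and adjoint variables. By the Arzelà–Ascoli theorem, $C_p$ is compact on both $L^2$ and $L^\infty$. By compactness of $\Lambda_*$ and linearity in $p$, we have $R_p\ge c\,\mathrm{Id}$ on a polytope neighborhood $P$ of $\Lambda_*$ in $K^\circ$.

Let $N$ be spanned by the $\nabla F_i(\hat u)$ and an initial segment of the trigonometric basis. If the segment is long enough, then $|\langle C_pw,w\rangle|\le\frac c2\|w\|_0^2$ for $w\in W$, $p\in P$. So (3) holds. The operator $\Pi Q_p|_W$ is injective and Fredholm of index zero, hence invertible. □

**Example 1.** On the real Hilbert space $\mathbb C\times\ell^2(\mathbb C)$ let

$$H=\zeta^2-\sum_{j\ge1}\frac{y_j^2}j\in\mathbb C,\qquad G=\|y\|^2-|\zeta|^2.$$

Here $k=3$. For $p=(\lambda,\mu)$, the form $\mathcal L_p$ has eigenvalues $-\mu\pm|\lambda|$ and $\mu\pm|\lambda|/j$. No multiplier has a semidefinite Hessian, and those with $\mu=0$ have compact Hessians. However, $\Lambda_*=\{p\in\Lambda:|\lambda|\le2\mu\}$, and the coordinates $\zeta,y_1,y_2$ give the space $N$ of a complete pair.

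Whatever $C^2$ terms with zero 2-jet are added to $H$ and $G$, rigidity is therefore decided by a dual function on $\mathbb R^6$. No second-order test can decide it. With no added terms, all points with $\zeta=y_1$ and $y_j=0$ for $j\ge2$ are admissible. After adding $|\zeta|^{2r}$ to $G$, with an integer $r\ge2$, we have $G+|H|\ge|\zeta|^{2r}$. The origin becomes rigid, and the least exponent in (6) is $2r$.

**Example 2.** A single multiplier with Fredholm Hessian is not enough for iv). On $\mathbb R\times\ell^2$ take the polynomials

$$H=\|y\|^2-a^4,\qquad G=\sum_{j\ge1}\big((a-1/j)^2+b_j\big)y_j^2.$$

The multiplier $(1,0)$ has a nonnegative Fredholm Hessian with one-dimensional kernel. For both choices of $b_j$ below, $(0,1)\in\Lambda_*$ has a compact Hessian.

If $b_j=0$, then $S$ consists of $0$ and the points $(1/j,\pm j^{-2}e_j)$. So $0$ is not rigid, yet no admissible arc leaves it. If $b_j=e^{-j}$, then $0$ is rigid, but $\Phi=e^{-j}j^{-4}$ at the same points. Thus (6) fails for every $\gamma$.

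**Example 3.** For $H(\zeta)=\zeta^2$ on $\mathbb C$, the origin is rigid, $k=2$, and every multiplier has index $1$. So the bound "index $<k$" in the definition of $\Lambda_*$ cannot in general be replaced by "index $<k-1$".
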